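# How many transactions does Wasserstein spectral clustering need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein-distance-based spectral clustering (WSC) groups merchants by the empirical distributions of their transactions. Its published error bound involves an eigenvalue whose size has not been related to the distances between the clusters. We determine the worst-case number of transactions that the method needs. Suppose that $K\to\infty$ latent distributions are at mutual Wasserstein distance at least $\delta=o(1/\log K)$, and that the bandwidth is $\sigma\in[\delta,1]$. The threshold is
$$\delta^{-2}\left(\frac{\sigma\log K}{\delta}\right)^{(1+o(1))\log_2K}$$
transactions per merchant. Above it, the error rate tends to zero for all such distributions. Below it, the error rate can tend to one, even with equal cluster sizes, equal numbers of transactions and exact K-means. WSC therefore needs superpolynomially many transactions in $K$, although logarithmically many suffice for a simple distance threshold. The proof rests on a sharp, dimension-free bound for the bulk of the spectrum of the similarity matrix.

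**Keywords:** Spectral clustering; Wasserstein distance; Sample complexity; Kernel eigenvalues; Transaction data

## 1. Introduction

A payment platform sees each merchant through a finite list of transactions. Zhu, Huang and Zhang [1] proposed to summarize this list by its empirical cumulative distribution function (ECDF) and to apply spectral clustering to the similarities $\exp(-W/\sigma)$, where $W$ is the Wasserstein distance. They bound the error rate in terms of the $K$-th eigenvalue of a population Laplacian, and deduce consistency when this eigenvalue stays away from zero. A platform, however, is more likely to know how many behavior patterns it wants to distinguish and how different they are. It is thus natural to ask how many transactions WSC needs when only these two quantities are given.

Existing theory does not settle this question. Consistency of spectral clustering for a fixed population was established in [2], error bounds for mixtures with little overlap in [3], and guarantees for clustering discrete distributions in [4]. In the other direction, [5] and [6] observed that several leading eigenvectors may describe a single cluster while other clusters are missed. That is the mechanism behind our negative result. To our knowledge, no matching bounds in terms of $K$ and $\delta$ were known.

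The difficulty lies in the spectrum of the similarity matrix. Classical lower bounds for kernel eigenvalues at separated points [7, 8] depend on the ambient dimension, which is infinite here. The closest dimension-free tools come from population recovery. Wigderson and Yehudayoff [9] attach to any $K$ binary strings a triangular system of conjunctions, each of length at most $\log_2K$; see [10, 11] for later improvements. We use their construction. Almost all of its conjunctions have length at most about $\frac12\log_2K$, and we show that this smaller number governs the bulk of the spectrum. For the matching example, we pack the clusters into dimension $O(\log K)$, as Regev and Vijayaraghavan [12] did for Gaussian mixtures.

Section 2 recalls the method, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A–C.

## 2. Spectral clustering based on Wasserstein distance

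### 2.1 The data

Transaction amounts lie in $[0,1]$, and distributions are identified with their distribution functions. The Wasserstein distance is $W(F,G)=\int_0^1|F(t)-G(t)|\,dt$.

There are $n$ merchants and $K$ latent distributions $F_1,\dots,F_K$. Merchant $i$ has a label $k(i)$ and $v_i$ transactions drawn from $F_{k(i)}$, with ECDF $\hat F_i$. All transactions are independent. Let $n_k$ be the size of cluster $k$, and let $v_{\min}=\min_iv_i$.

### 2.2 The method

We study WSC on the full similarity matrix, which is the version analyzed in [1].

**Step 1.** Compute $S_{ij}=\exp\{-W(\hat F_i,\hat F_j)/\sigma\}$ and $d_i=\sum_{j=1}^nS_{ij}$.

**Step 2.** Form $L=D^{-1/2}SD^{-1/2}$, where $D=\operatorname{diag}(d_i)$. Let $\hat V\in\mathbb R^{n\times K}$ consist of orthonormal eigenvectors for the $K$ largest eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_K$.

**Step 3.** Return a partition $C_1,\dots,C_K$ that minimizes the K-means cost of the rows $y_1,\dots,y_n$ of $\hat V$.

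Ties may be broken arbitrarily. The error rate $\mathrm{Err}$ is the fraction of mislabeled merchants under the best matching of parts to clusters.

## 3. Theoretical analysis

### 3.1 Notations and basic assumptions

Limits are taken as $K\to\infty$, and all other parameters may depend on $K$. We write $\log$ for the natural logarithm, $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, and
$$m=\log_2K,\qquad R=\frac{\sigma\log K}{\delta},\qquad B=\big[e^{-W(F_k,F_l)/\sigma}\big]_{k,l\le K}.$$

**Assumption 1 (Separation).** $W(F_k,F_l)\ge\delta$ for $k\ne l$.

**Assumption 2 (Cluster sizes).** $n/(\Gamma K)\le n_k\le\Gamma n/K$ for a constant $\Gamma$.

**Assumption 3 (Bandwidth).** $\delta\le\sigma\le1$.

Assumption 3 includes the value $\sigma=1$ used in the theory of [1], and it implies $R\ge\log K\to\infty$.

Our negative results also assume $\delta\log K\to0$. This is a mild restriction. Rounding distribution functions to staircases on a grid of mesh proportional to $\delta$ shows that Assumption 1 already forces $K\le e^{O(1/\delta)}$, that is, $\delta\log K=O(1)$.

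### 3.2 Spectrum of the similarity matrix

**Theorem 1 (Bulk of the spectrum).** *Fix $\varepsilon\in(0,1/2)$ and let Assumption 3 hold.*

*(a) Under Assumption 1, all but $o(K)$ eigenvalues of $B$ are at least $R^{-(1/2+\varepsilon)m}$.*

*(b) If $\delta\log K\to0$, there are distributions satisfying Assumption 1 for which all but $o(K)$ eigenvalues of $B$ are at most $R^{-(1/2-\varepsilon)m}$.*

Appendix B contains the proof. Two consequences are worth noting. First, separation does not keep the $K$-th eigenvalue above any inverse power of $K$. Second, the proof of (a) uses only that $W$ is the measure of a symmetric difference. It therefore applies to the kernel $e^{-\|x-y\|_1/\sigma}$ in every dimension.

### 3.3 Number of transactions required by WSC

**Theorem 2 (Sufficient number).** *Fix $\varepsilon\in(0,1)$. Under Assumptions 1–3, if*
$$v_{\min}\ge\delta^{-2}R^{(1+\varepsilon)m},$$
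*then $\mathrm{Err}\to0$ in probability.*

**Theorem 3 (Necessary number).** *Fix $\varepsilon\in(0,1)$. Let Assumption 3 hold and let $\delta\log K\to0$. Suppose that every cluster has $n_0\to\infty$ merchants and that every merchant has $v$ transactions, where*
$$\delta^{-2}K^3\le v\le\delta^{-2}R^{(1-\varepsilon)m}.$$
*Then there are distributions satisfying Assumption 1 for which $\mathrm{Err}\to1$ in probability.*

Both theorems are proved in Appendix C. They lead to three conclusions.

First, the exponents match. Even at the bandwidth $\sigma=\delta$, the threshold is $\delta^{-2}K^{(1+o(1))\log_2\log K}$.

Second, the cost is due to the method. By (A.1) below, with probability at least $1-2n\exp(-v_{\min}\delta^2/8)$ every ECDF is at distance less than $\delta/4$ from its latent distribution. Linking merchants at distance less than $\delta/2$ then recovers all labels. When $n$ is polynomial in $K$, this takes only $O(\delta^{-2}\log K)$ transactions.

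Third, more merchants do not help, since $n$ may be arbitrarily large in Theorem 3. In the example, the sampling noise of a small fraction of the clusters occupies almost all of the $K$ leading eigenvectors. K-means then spends its centers on that noise.

**Remark 1 (Default bandwidth).** The default in [1] is $\hat\sigma=\max_{i,j}W(\hat F_i,\hat F_j)$. Its worst-case threshold is that of $\sigma=1$. The estimates in Appendix C hold pathwise in terms of variables that do not involve the bandwidth. With probability tending to one, $\hat\sigma\in[\delta/2,1]$ in the setting of Theorem 2, and $\hat\sigma\in[1/5,1]$ in the example of Theorem 3 built for $\sigma=1$. Only constants change in the two proofs.

**Remark 2 (A remedy).** If $\sigma=\delta/\log(2K)$, diagonal dominance gives $B\succeq I/2$. The proof of Theorem 2 then yields $\mathrm{Err}\to0$ whenever $v_{\min}\sigma^2/K^5\to\infty$. Reducing the bandwidth by a logarithmic factor below the separation thus restores a polynomial requirement.

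## 4. Concluding remarks

We have determined, up to a factor $1+o(1)$ in the exponent, how many transactions WSC needs to label almost all merchants correctly. The answer is superpolynomial in the number of clusters for every bandwidth between the separation and the range of the data.

The results are asymptotic and concern the worst case, so they do not conflict with the good performance reported in [1] for three or four clusters. They do not cover the optional nearest-neighbor sparsification in [1], or the transition between the bandwidths $\delta/\log K$ and $\delta$.

## Appendix A: Auxiliary information

### A.1 Sampling error

Put
$$X_i=\sqrt{v_i}\,\sup_t|\hat F_i(t)-F_{k(i)}(t)|,\qquad a_i=\frac{W(\hat F_i,F_{k(i)})}{\sigma},\qquad\theta=\frac1{\sigma\sqrt{v_{\min}}}.$$
Then $a_i\le\theta X_i$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that
$$P(X_i\ge t)\le2e^{-2t^2}\qquad(t>0).\tag{A.1}$$

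### A.2 Random partitions

The distance $W(F,G)$ is the area of the symmetric difference of the subgraphs of $F$ and $G$ in $[0,1]^2$. Regard each point $(t,u)$ of the square as a binary *feature* $F\mapsto1\{u\le F(t)\}$.

If $T$ is a Poisson process of intensity $1/\sigma$ on the square, then $F$ and $G$ agree on all features in $T$ with probability $e^{-W(F,G)/\sigma}$. This is a form of random binning [14]. In particular, the kernel is positive semidefinite, so there are unit vectors $\psi(F)$ in a Hilbert space with
$$\langle\psi(F),\psi(G)\rangle=e^{-W(F,G)/\sigma}.$$

### A.3 An ill-conditioned family

**Lemma A.1.** *Fix $\beta\in(0,1/2)$. Let Assumption 3 hold and let $\delta\log K\to0$. There are a constant $C=C(\beta)$, distributions $G_1,\dots,G_K$ supported on $[0,b]$ with $b\to0$, and a subspace $H_0$ of dimension $o(K)$ such that, for large $K$,*
$$2\delta\le W(G_k,G_l)\le C\delta\quad(k\ne l),\qquad\operatorname{dist}(\psi(G_k),H_0)^2\le(C/R)^{\beta m}.$$

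*Proof.* Let $h$ be the binary entropy function. Choose $\eta\in(0,1/2)$ with $h(\beta)<1-h(\eta)$, and put $N=\lceil m/(1-h(\eta))\rceil$. A Hamming ball of radius $\eta N$ in $\{0,1\}^N$ has at most $2^{h(\eta)N}$ points. Greedy selection therefore gives $K$ words at mutual distance at least $\eta N$.

Put $w=2\delta/\eta$ and $b=Nw=O(\delta\log K)$. For $x\in\{0,1\}^N$, define
$$G_x(t)=\frac{j-1+x_j}{N}\quad\text{for }(j-1)w\le t<jw,\ 1\le j\le N,$$
and $G_x(t)=1$ for $t\ge b$. Then $W(G_x,G_{x'})=w|x-x'|/N$, where $|x-x'|$ is the Hamming distance. The selected words give distributions $G_1,\dots,G_K$ with the stated distances.

Let $q=(1-e^{-w/(N\sigma)})/2$, so that $q\le1/(\eta R)$. With $\chi_I(x)=(-1)^{\sum_{j\in I}x_j}$, we have
$$\langle\psi(G_x),\psi(G_{x'})\rangle=(1-2q)^{|x-x'|}=\sum_{I\subseteq[N]}q^{|I|}(1-q)^{N-|I|}\chi_I(x)\chi_I(x').$$
Hence the span of all $2^N$ vectors $\psi(G_x)$ has an orthonormal basis in which their coordinates are $\{q^{|I|}(1-q)^{N-|I|}\}^{1/2}\chi_I(x)$.

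Let $H_0$ be spanned by the basis vectors with $|I|\le\beta N$. Its dimension is at most $2^{h(\beta)N}=o(K)$. The squared distance from $\psi(G_x)$ to $H_0$ is at most $2^Nq^{\beta N}=(2^{1/\beta}q)^{\beta N}$. Since $N\ge m$ and $R\to\infty$, this is at most $(C/R)^{\beta m}$. ∎

## Appendix B: Proof of Theorem 1

For part (b), take $F_k=G_k$ from Lemma A.1 with $\beta>1/2-\varepsilon$. The eigenvalues of the Gram matrix $B$ after the first $\dim H_0$ have sum at most $K(C/R)^{\beta m}$. For large $K$, this is below $R^{-(1/2-\varepsilon)m}$.

Part (a) takes four steps.

**Step 1. Oversampling the features.** For a finite set $T$ of features, let $E_T$ be the $K\times K$ matrix whose $(k,l)$ entry indicates that $F_k$ and $F_l$ agree on $T$. Call the classes of this equivalence relation *cells*. Then
$$f^\top E_Tf=\sum_{\text{cells }A}\Big(\sum_{k\in A}f_k\Big)^2.$$

Let $T'$ be a Poisson process of intensity $3\log K/\delta$. Obtain $T$ by keeping each point independently with probability $\pi=1/(3R)$. Then $T$ has intensity $1/\sigma$, so $H=\mathbb E(E_T\mid T')$ satisfies $\mathbb EH=B$.

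A given pair of distributions agrees on $T'$ with probability at most $K^{-3}$. Thus $T'$ separates all pairs with probability at least $1-1/K$. In Steps 2 and 3 we fix such a $T'$.

**Step 2. A triangular system.** Following [9], split $\{1,\dots,K\}$ recursively by features of $T'$ until only singletons remain. At each split, call the smaller side *light* and the other *heavy*, breaking ties arbitrarily. Let $\ell_k$ be the number of light steps on the path to $k$. Let $u_k\in\{0,1\}^K$ indicate the indices that agree with $k$ on the features used at those steps.

If $l\ne k$ and $u_k(l)=1$, then $k$ takes the heavy side where the two paths part. Order the leaves with heavy sides first. The matrix $U$ with rows $u_k$ is then triangular with unit diagonal. Its singular values have product one and are at most $K$. Consequently, for any $s>0$, at most $K/s$ of them are below $K^{-s}$.

Next, for $z\ge1$ and $\alpha=\log_2(1+z)$, we claim that
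$$\sum_kz^{\ell_k}\le K^\alpha=(1+z)^m.$$
This follows by induction on $K$, because $j\mapsto(K-j)^\alpha+zj^\alpha$ is convex on $[0,K/2]$ and equals $K^\alpha$ at both ends. It is an exponential-moment version of the recursion in the edge-isoperimetric inequality for the cube [15].

Call $k$ *bad* if $\ell_k>\ell:=(1/2+\varepsilon/4)m$. Taking $z=e^\varepsilon$ and using $\cosh(\varepsilon/2)\le e^{\varepsilon^2/8}$, we find that there are at most $Ke^{-\varepsilon^2m/8}$ bad indices.

**Step 3. Eigenvalues of $H$.** With conditional probability at least $\pi^{\ell_k}$, the set $T$ contains the features that define $u_k$. The support of $u_k$ is then a union of cells, and the Cauchy–Schwarz inequality gives $(u_k^\top f)^2\le Kf^\top E_Tf$. Hence
$$(u_k^\top f)^2\le K\pi^{-\ell_k}f^\top Hf.\tag{B.1}$$

Take $s=(\varepsilon/8)\log_2R$, so that $K^{2s}=R^{\varepsilon m/4}$. Consider the vectors $f$ that are orthogonal to every bad $u_k$ and lie in the span of the right singular vectors of $U$ with singular value at least $K^{-s}$. They form a subspace of codimension at most
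$$r=K/s+Ke^{-\varepsilon^2m/8}=o(K).$$
On this subspace, summing (B.1) over the indices that are not bad gives
$$f^\top Hf\ge K^{-2-2s}\pi^\ell\|f\|^2\ge12^{-m}R^{-(1/2+\varepsilon/2)m}\|f\|^2\ge K\tau\|f\|^2,$$
where $\tau=R^{-(1/2+\varepsilon)m}$. The last inequality holds once $R^{\varepsilon/2}\ge24$.

**Step 4. Averaging.** The function $\Phi(M)=\tau\operatorname{tr}(M+\tau I)^{-1}$ is convex on positive semidefinite matrices and is at most $K$. By Step 3, $\Phi(H)\le r+1$ whenever $T'$ separates all pairs. Jensen's inequality gives $\Phi(B)\le r+2$. Each eigenvalue below $\tau$ contributes at least $1/2$ to $\Phi(B)$, so there are at most $2r+4=o(K)$ such eigenvalues. ∎

## Appendix C: Theoretical results for WSC

### C.1 Proof of Theorem 2

**Step 1. Perturbation.** Define $S^*$, $d_i^*$ and $L^*$ by replacing each $\hat F_i$ with $F_{k(i)}$. Here $\theta\le R^{-(1+\varepsilon)m/2}$. Put
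$$Y^2=\frac1n\sum_i(e^{3a_i}-1)^2,\qquad\Lambda=1+\sqrt{\Gamma K}\,Y.$$
Since $e^{3a_i}-1\le\theta(e^{3X_i}-1)$, inequality (A.1) gives $Y=O_P(\theta)$.

Within each cluster, the average of $e^{a_j}$ is at most $\Lambda$. By Jensen's inequality, the average of $e^{-a_j}$ is at least $1/\Lambda$. The triangle inequality gives $|\log(S_{ij}/S^*_{ij})|\le a_i+a_j$, and therefore $|\log(d_i/d_i^*)|\le a_i+\log\Lambda$. Because $L^*_{ij}\le\Gamma K/n$,
$$|L_{ij}-L_{ij}^*|\le\frac{\Gamma K}{n}\left\{\Lambda e^{3(a_i+a_j)/2}-1\right\}.$$
Using $e^{3(a_i+a_j)/2}\le(e^{3a_i}+e^{3a_j})/2$, we obtain
$$\kappa:=\|L-L^*\|_F\le\Gamma K(\Lambda-1+\Lambda Y)=O_P(K^{3/2}\theta).$$

**Step 2. Eigenspaces.** Let $Z$ have the normalized cluster indicators as columns. Put $P^*=ZZ^\top$ and $\hat P=\hat V\hat V^\top$. We have $L^*=Z\Theta B\Theta Z^\top$, where $\Theta$ is diagonal with $\Theta_{kk}^2\ge n_k/n\ge1/(\Gamma K)$. By Theorem 1(a), $L^*$ has $K-o(K)$ eigenvalues that are at least
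$$\tau'=R^{-(1/2+\varepsilon/4)m}/(\Gamma K).$$
Moreover, $\kappa/\tau'=O_P(K^{5/2}R^{-\varepsilon m/4})=o_P(1)$.

The matrix $L$ is positive semidefinite and $L^*$ has rank at most $K$. Weyl's inequality gives $\|(I-\hat P)L\|\le\kappa$, so $\|(I-\hat P)L^*\|\le2\kappa$. Every unit eigenvector $u$ of $L^*$ with eigenvalue at least $\tau'$ thus satisfies $\|(I-\hat P)u\|\le2\kappa/\tau'$. It follows that
$$K-\operatorname{tr}(\hat PP^*)=o_P(K).$$

**Step 3. Labels.** Let $P$ be the projection onto the indicators of a partition into $K$ parts. The K-means cost of this partition is $K-\operatorname{tr}(\hat PP)=\frac12\|\hat P-P\|_F^2$. For the optimal partition, comparison with $P^*$ and the triangle inequality give
$$x:=K-\operatorname{tr}(PP^*)\le4\{K-\operatorname{tr}(\hat PP^*)\}=o_P(K).$$

Let $n_{kj}$ count the merchants of cluster $k$ in $C_j$, and put $r_j=\max_kn_{kj}/n_k$. Then
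$$K-x=\sum_{j,k}\frac{n_{kj}^2}{n_k|C_j|}\le\sum_jr_j.$$
The parts with $r_j>1/2$ have distinct maximizing clusters, and we match them to those clusters. The correctly labeled fractions of the $K$ clusters then sum to at least $\sum_j(2r_j-1)\ge K-2x$. Hence $\mathrm{Err}\le2\Gamma x/K=o_P(1)$. ∎

### C.2 Proof of Theorem 3

Fix $\gamma\in(0,1/4)$. We construct distributions with $P(\mathrm{Err}\ge1-4\gamma)\to1$. Letting $\gamma$ decrease sufficiently slowly then proves the theorem.

Below, $c$ and $C$ denote positive constants depending only on $\varepsilon$ and $\gamma$. "With high probability" means with probability tending to one.

**Step 1. Construction.** The assumptions on $v$ give $R^{-1-(1-\varepsilon)m/2}\le\theta\le K^{-3/2}$. Apply Lemma A.1 with $\beta\in((1-\varepsilon)/2,1/2)$. Then
$$\max_k\operatorname{dist}(\psi(G_k),H_0)^2=o(\theta).\tag{C.1}$$

Let $G_{k,p}$ be the mixture that gives weight $p$ to $G_k$ and weight $1-p$ to the point $1$. Put $K_0=\lceil\gamma K\rceil$ and $F_k=G_{k,p_k}$, where
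$$p_k=\frac12+\frac{\sigma k}{4K}\quad(k\le K_0),\qquad p_k=1\quad(k>K_0).$$
Call the first $K_0$ clusters and their merchants *wide*, and the others *narrow*. For $k\ne l$ and $b\le1/2$,
$$W(F_k,F_l)=\int_0^b|p_kG_k-p_lG_l|+(1-b)|p_k-p_l|\ge p_kW(G_k,G_l)+(1-2b)|p_k-p_l|\ge\delta.$$
Thus Assumption 1 holds. Two latent distributions of the same type are at distance at most $C\delta+\sigma/4\le C\sigma$.

Call merchant $i$ *typical* if $a_i\le1$, an event of probability $1-o(1)$. With high probability, at least half of the merchants of each type are typical. Define $d(G)=\sum_je^{-W(G,\hat F_j)/\sigma}$. On that event,
$$d(G)\ge cn\quad\text{whenever }\min_kW(G,F_k)\le\sigma.\tag{C.2}$$

Finally, put $\hat p_i=\hat F_i(b)$ and $\xi_i=\sqrt v\,(\hat p_i-p_{k(i)})$. Then $\hat F_i=\hat p_i$ on $[b,1)$ and $|\xi_i|\le X_i$. Narrow merchants have $\xi_i=0$.

**Step 2. Noise supplies $K$ eigenvalues.** We show that, with high probability,
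$$\hat\lambda_K\ge c\theta/K.\tag{C.3}$$

For $k\le K_0$ and $1\le j\le\lceil2/\gamma\rceil$, form the group of typical merchants of cluster $k$ with $\xi_i\in[2j-1,2j]$. This gives at least $2K$ groups. The central limit theorem holds uniformly over $p_k\in[1/2,3/4]$, so a merchant of cluster $k$ joins each of its groups with probability bounded below. As $n_0\to\infty$, each group has at least $cn_0$ members with probability $1-o(1)$. By Markov's inequality, with high probability we can select $K$ groups of this size.

Since $\sigma\sqrt v/K\to\infty$, the values $\hat p_i$ of different groups lie in intervals separated by gaps of at least $v^{-1/2}$. The lowest interval is at least $v^{-1/2}$ above $p_1$. Number the selected groups in increasing order.

On the selected merchants, define $M_{ij}=\min(\hat p_i,\hat p_j)-p_1$. Let $f$ be constant on each group, with sum $\alpha_j$ over group $j$. Integrating over the gaps only, we get
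$$f^\top Mf=\int_{p_1}^1\Big(\sum_{i:\hat p_i>u}f_i\Big)^2du\ge\frac1{\sqrt v}\sum_{j=1}^K\Big(\sum_{l\ge j}\alpha_l\Big)^2\ge\frac1{4\sqrt v}\sum_j\alpha_j^2\ge\frac{cn_0}{\sqrt v}\|f\|^2.$$
Hence $\lambda_K(M)\ge cn_0/\sqrt v$.

Let $A_i$ be the symmetric difference of the subgraphs of $\hat F_i$ and $F_1$, and put $g_i=e^{-|A_i|/\sigma}$. For the selected merchants, $g_i\ge c$ and
$$S_{ij}=g_ig_j\exp(2|A_i\cap A_j|/\sigma).$$
By the Schur product theorem, every term in the power series of the exponential is a positive semidefinite matrix. Keep only the linear term, and within it only the part of $A_i\cap A_j$ that lies over $[b,1)$. That part has area $(1-b)M_{ij}$.

The selected principal submatrix of $S$ therefore dominates $\sigma^{-1}[g_ig_jM_{ij}]$ in the semidefinite order. So $\lambda_K(S)\ge cn_0\theta$. Since $d_i\le n=Kn_0$, this proves (C.3).

**Step 3. Geometry of the rows.** Put $\phi(G)=\psi(G)/\sqrt{d(G)}$ and $\phi_i=\phi(\hat F_i)$, so that $L$ is the Gram matrix of the $\phi_i$. Define a linear map into $\mathbb R^K$ by
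$$(\mathcal A\phi)_j=\hat\lambda_j^{-1}\sum_l\hat V_{lj}\langle\phi_l,\phi\rangle.$$
The vectors $\hat\lambda_j^{-1/2}\sum_l\hat V_{lj}\phi_l$ are orthonormal. Therefore
$$y_i=\mathcal A\phi_i,\qquad\|\mathcal A\|^2=\hat\lambda_K^{-1}\le CK/\theta,\qquad\sum_iy_iy_i^\top=I_K.\tag{C.4}$$

If $t=W(G,G')/\sigma$, then $e^{-t}\le d(G)/d(G')\le e^t$, and so
$$\|\phi(G)-\phi(G')\|^2\le\frac{2\cosh(t/2)-2e^{-t}}{\sqrt{d(G)d(G')}}\le\frac{3te^t}{d(G')}.\tag{C.5}$$

*The narrow rows are close to the origin.* Split each $y_i$ into its projection onto $\mathcal AH_0$ and the remainder. By (C.4), the squared norms of the projections sum to at most $\dim H_0$. Each remainder has norm at most $\|\mathcal A\|\operatorname{dist}(\phi_i,H_0)$. Using (C.1), (C.2) and (C.5), we obtain
$$\mu:=\sum_{i\text{ narrow}}\|y_i\|^2\le\dim H_0+\frac{CK}\theta\Big\{o(\theta)+\frac1n\sum_{i\text{ narrow}}a_ie^{a_i}\Big\}.$$
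A narrow merchant has $a_i\le b\theta X_i$. Thus $\mathbb E(a_ie^{a_i})\le Cb\theta=o(\theta)$, and
$$\mu=o_P(K).\tag{C.6}$$

*All rows are close to a set of $O(K)$ points.* Fix an integer $J\ge1$. Round $\xi_i$ toward zero to a point $\xi_i'$ of $J^{-1}\mathbb Z\cap[-J,J]$, and put
$$G^{(i)}=G_{k(i),\,p_{k(i)}+\xi_i'/\sqrt v},\qquad y_i'=\mathcal A\phi(G^{(i)}).$$
The $y_i'$ take at most $3J^2K$ values. For large $K$, (C.2) applies to every $G^{(i)}$.

Integrating separately over $[0,b)$ and $[b,1)$ gives
$$t_i:=W(\hat F_i,G^{(i)})/\sigma\le\theta\{2bX_i+|\xi_i-\xi_i'|\}.$$
Here $|\xi_i-\xi_i'|\le\min\{X_i,(1+X_i^2)/J\}$. By (A.1), $\mathbb E(t_ie^{t_i})\le C\theta(b+1/J)$, with $C$ independent of $J$. Now (C.4), (C.5) and Markov's inequality show that
$$\sum_i\|y_i-y_i'\|^2\le K_0/2\tag{C.7}$$
with probability at least $1-C/J-o(1)$.

**Step 4. Few parts are mostly narrow.** We exchange centers, as in analyses of local search [16]. Let $Q$ be the optimal K-means cost. Let $z_j$ be the centroid of $C_j$, and let $z(i)$ be the centroid assigned to merchant $i$. No assignment to at most $K$ centers costs less than $Q$.

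Replacing $z_j$ by the origin raises the cost by $|C_j|\|z_j\|^2$. This is at most one, because $\hat V$ has orthonormal columns.

Replace $z_1$ by the origin, and then assign all narrow merchants to the origin. Optimality gives
$$\sum_{i\text{ narrow},\ i\notin C_1}\|y_i-z(i)\|^2\le\mu+1.$$
Hence $\sum_{i\text{ narrow}}\|z(i)\|^2\le4\mu+3$. Let $\mathcal J$ index the parts in which at least half of the merchants are narrow. Then
$$\sum_{j\in\mathcal J}|C_j|\|z_j\|^2\le8\mu+6.$$

Suppose that (C.7) holds and that $|\mathcal J|>K_0$. Starting again from the optimum, replace $K_0+1$ of the centers indexed by $\mathcal J$ with a single center at the origin. The resulting cost $Q'$ is at most $Q+8\mu+6$. The remaining centers span a space of dimension at most $K-K_0$, so the last identity in (C.4) gives $Q'\ge K_0$.

Define the *gain* of a value $y'$ as the decrease in cost when all merchants with $y_i'=y'$ are reassigned to a new center at $y'$. Different values involve disjoint sets of merchants. By (C.7), the gains sum to at least $K_0/2$. There are at most $3J^2K$ values, so some choice of at most $K_0$ of them has total gain at least
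$$\frac{K_0}{3J^2K}\cdot\frac{K_0}2\ge\frac{\gamma^2K}{6J^2}.$$
Adding these centers gives at most $K$ centers in all, with cost at most $Q+8\mu+6-\gamma^2K/(6J^2)$. By (C.6), this is less than $Q$ with high probability, which contradicts optimality.

Therefore $\limsup P(|\mathcal J|>K_0)\le C/J$. Since $J$ is arbitrary, $|\mathcal J|\le K_0$ with high probability.

**Step 5. The error rate.** Under any matching, each part indexed by $\mathcal J$ contains at most $n_0$ correctly labeled merchants. Every other part has a wide majority, so these parts together contain at most $2K_0n_0$ merchants. With high probability, then,
$$\mathrm{Err}\ge1-3K_0/K\ge1-4\gamma.$$
This completes the proof. ∎
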